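\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\epsilon}

\title{The Oracle Complexity of Robust Maximization of Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of the minimum of $K$ bounded convex functions over a polytope
of dimension $n$. Luo and Mehrotra proved that an $\eps$-optimal solution can be found in
finitely many steps, given an oracle for convex maximization. We remove that oracle and
determine the optimal rate. For a fixed polytope, a randomized algorithm that uses only
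function values and subgradients finds an $\eps$-optimal solution with probability one,
after $O(K^n\log(K/\eps))$ expected oracle calls. Every randomized algorithm needs
$\Omega(K^n\log(1/\eps))$ calls when $K\ge4n$ and $\eps\le(6K)^{-5}$, so the bound is
tight up to a constant factor in this range. A deterministic algorithm comes within a
factor $\log(1/\eps)$ of this rate. No smoothness, Lipschitz or regularity condition is
imposed.
\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{RM}
\max_{x\in X}\ \min_{k\in[K]}\ f_k(x), \tag{RM}
\end{equation}
where $X\subset\mathbb R^n$ is a given polytope of dimension $n\ge1$, $[K]=\{1,\dots,K\}$,
and the candidate functions $f_k$ are convex and bounded on $X$. We scale them to take
values in $[0,1]$. Write $f=\min_k f_k$ and $f^*=\sup_X f$. For $0<\eps\le1/2$, a point
$x\in X$ is \emph{$\eps$-optimal} if $f(x)\ge f^*-\eps$. The functions are accessed as
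follows.

\begin{assumption}[first-order oracle]\label{ass}
A call at $x\in X$ returns, for each $k\in[K]$, the value $f_k(x)$ and a subgradient at
$x$ of the restriction of $f_k$ to the smallest face of $X$ containing $x$. The answer
depends only on the instance and on $x$.
\end{assumption}

Such subgradients always exist. The cost of an algorithm is its number of calls; other
computation is not counted. An algorithm must return a point that it has queried, which
costs at most one extra call.

\subsection{Motivation}

Luo and Mehrotra \cite{LM} study \eqref{RM} as the master problem of cutting surface
methods for robust optimization, and as a model for space-filling design. Their main
theorem states that a geometric branch-and-bound algorithm, G2B2, reaches an
$\eps$-optimal solution in finitely many iterations. The proof is by compactness and
gives no bound on the number of iterations. Moreover, each iteration calls an oracle that
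globally maximizes a convex function over a polytope, and heuristics for this step take
more than 90\% of the running time in their experiments.

This leaves the question of how much local information is needed to solve \eqref{RM}.
For general Lipschitz functions, global optimization takes on the order of $\eps^{-n}$
evaluations \cite{NY}. We show that for \eqref{RM} the exponent $n$ falls on the number
of candidate functions, while the accuracy enters only through a logarithm.

\subsection{Contributions}

Our main result is the following.

\begin{theorem}\label{thm:main}
Fix a polytope $X$ of dimension $n$. For $K\ge4n$ and $\eps\le(6K)^{-5}$, the smallest
worst-case expected number of calls with which a randomized algorithm finds an
$\eps$-optimal solution of \eqref{RM} is
\[
\Theta\big(K^n\log(1/\eps)\big),
\]
with constants depending only on $X$. This holds whether the required probability of
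success is $1$ or $2/3$.
\end{theorem}

The underlying bounds are explicit. Put
\[
\Phi_d=\sum_{i=0}^d\binom Ki,\qquad N(X,K)=\sum_{(F,G)}\Phi_{\dim G},
\]
where the second sum is over pairs of nonempty faces $G\subseteq F$ of $X$ with
$\dim F<K$. A polytope counts as a face of itself. The constants below are absolute, and
the first two statements hold for all $K$ and $\eps$.
\begin{enumerate}
\item A deterministic algorithm solves \eqref{RM} with $O(n\,N(X,K)\log^2(n/\eps))$ calls
(Theorem~\ref{thm:det}).
\item A randomized algorithm solves \eqref{RM} with probability one, using
$O(n^2N(X,K)\log(nK/\eps))$ expected calls (Theorem~\ref{thm:rand}).
\item In the range of Theorem~\ref{thm:main}, every randomized algorithm needs at least
$\frac1{400}(K/16n)^n\ln(1/\eps)$ expected calls, even for piecewise-linear candidate
functions (Theorem~\ref{thm:low}).
\end{enumerate}
Since $\Phi_d\le(K+1)^d$, the last two statements imply Theorem~\ref{thm:main}.

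Two special cases show the dependence on $n$. For a cube or a simplex and $K\ge n$, we have
$N(X,K)\le5^n(eK/n)^n$, so the upper and lower bounds differ by a factor $2^{O(n)}$. For
a simplex we also have $N(X,K)\le(4n+4)^K$, so for fixed $K$ the number of calls is
polynomial in $n$ and $\log(1/\eps)$.

\subsection{Organization of this paper}

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:det} introduces the convex
subproblems used by both algorithms and gives the deterministic one.
Section~\ref{sec:rand} removes a logarithmic factor by sampling and pivoting.
Section~\ref{sec:low} proves the lower bound.

\subsection{Literature review}\label{sec:lit}

\subsubsection{Piecewise-convex and reverse convex optimization}

Up to a change of sign, \eqref{RM} goes back to Zangwill \cite{Zangwill}. Optimality
conditions and search methods are developed in \cite{Tse,FT,GGM}.

The closest algorithmic precursor is Ueing's method for reverse convex programs
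\cite{Ueing}, developed further by Hillestad and Jacobsen \cite{HJ} and Bunin
\cite{Bunin}. It rests on the fact that an optimal solution also solves the convex program
obtained by reversing the active constraints. Lemma~\ref{lem:rev} is a version of this
fact. If $X$ has $\nu$ facets, the enumeration in \cite{Bunin}, applied to \eqref{RM},
solves up to $\binom{K+\nu}{n+1}$ convex programs exactly, under differentiability and
regularity assumptions. A regularized form of this enumeration already gives a bound of
order $K^{n+1}\log(1/\eps)$, and we use it as a safeguard. The new points are the
exponent $n$ together with a single logarithm, and the proof that this is optimal. We know
of no earlier matching bounds for \eqref{RM}. For integer variables, Hildebrand and
G\"o\ss{} \cite{HG} obtain polynomial algorithms in fixed dimension under a condition on
how the boundaries of the convex sets meet.

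\subsubsection{Unions of convex sets, sampling and query complexity}

Kovalev \cite{Kov} proved that the complement of $K$ convex bodies in $\mathbb R^n$ has at
most $\Phi_n$ components. Aronov, Cheong, Dobbins and Goaoc \cite{ACDG} count these
components through the nerve. Bei, Chen and Zhang \cite{BCZ} use the same bound for a
related query problem, linear programming with $K$ hidden constraints. They obtain an upper
bound with exponent $\mathrm{poly}(n)$ and a lower bound $\Omega(K^{\lfloor n/2\rfloor})$.

We borrow several tools. The classification of index sets in Section~\ref{sec:rand} is a
discrete gradient in the sense of Forman \cite{Forman}. For smallest enclosing balls it
is due to Bauer and Edelsbrunner \cite{BE}; see also \cite{BR}. Starting a descent from
the best point of a sample is an idea of Aldous \cite{Aldous}. Our count of pivots is the
sampling lemma of Karger, Klein and Tarjan \cite{KKT}, in its matroid form \cite{Karger}.
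The lower bound combines nested intervals, in the manner of Nemirovski and Yudin
\cite{NY}, with subsets of a nonuniform grid in convex position, as studied in \cite{DC}.
We prove the versions that we need.

\section{A Deterministic Method Based on Convex Subproblems}\label{sec:det}

\subsection{An outline of the method}

The method works on slightly shrunken copies of the faces of $X$. On each copy it repeats
three steps.
\begin{enumerate}
\item Choose a trial value by bisection.
\item Solve convex minimization problems, each involving at most $n$ candidate functions.
\item Maximize the piecewise-linear model formed from the oracle answers, and update the
bounds.
\end{enumerate}

Throughout Sections~\ref{sec:det} and~\ref{sec:rand}, let $\alpha=\eps/6$ and
$\rho=\alpha/n$. John's theorem \cite{John} states that every $d$-dimensional convex body
lies between an ellipsoid and its dilation by the factor $d$ about its center. So for each
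face $F$ of $X$ we can choose an origin $c_F$ and a Euclidean norm on the affine hull of
$F$ such that $F$ contains the ball of radius $1/n$ and lies in the unit ball. We use this
norm whenever we work in $F$. Define
\[
Q_F=\rho\,c_F+(1-\rho)F.
\]

\begin{lemma}\label{lem:red}
\emph{(a)} At points of $Q_F$, the subgradients of $f_k|_F$ have norm at most
$n^2/\alpha$. In particular, $f_k$ is $(n^2/\alpha)$-Lipschitz on $Q_F$.

\emph{(b)} Some face $F$ with $\dim F<K$ satisfies $\max_{Q_F}f\ge f^*-\alpha$.
\end{lemma}

\begin{proof}
(a) The ball of radius $\rho/n$ about any point of $Q_F$ lies in $F$, and $0\le f_k\le1$.

(b) Take any $x\in X$. Let $E$ be the smallest face containing $x$, and let $g_k$ be the
subgradients returned at $x$. Choose an optimal vertex $(x',\theta)$ of the linear program
\[
\max\{\theta:\ x'\in E,\ \ \theta\le f_k(x)+g_k^\top(x'-x)\ \ \forall k\in[K]\}.
\]
Then $f(x')\ge\theta\ge f(x)$. Let $E'$ be the smallest face containing $x'$. If
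$\dim E'\ge K$, the $K$ equations $\Delta\theta=g_k^\top\Delta x$ have a nonzero solution
with $\Delta x$ parallel to $E'$. Moving both ways along it contradicts the choice of a
vertex. Hence $\dim E'<K$.

The points $c_F$ define a barycentric subdivision of $E'$. Thus $x'$ is a convex
combination $\sum_i\lambda_ic_{F_i}$ over a chain $F_0\subset F_1\subset\cdots$ of at
most $n+1$ faces of $E'$. Let $j$ be the largest index with $\lambda_j\ge\rho$, which
exists since $\rho\le1/(n+1)$. Put $\eta=\sum_{i>j}\lambda_i\le\alpha$ and
$y=(1-\eta)^{-1}\sum_{i\le j}\lambda_ic_{F_i}$. Then $y\in Q_{F_j}$, and convexity gives
\[
f_k(x')\le(1-\eta)f_k(y)+\eta\le f_k(y)+\alpha\qquad\forall k\in[K].
\]
So $f(y)\ge f(x)-\alpha$. As $x$ is arbitrary and there are finitely many faces, (b)
follows.
\end{proof}

\subsection{The convex subproblems}

Fix a face $F$ and write $Q=Q_F$. Given shifts $\xi_k\in[0,\alpha]$ and a level $t$,
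define on $Q$
\[
h_k(x)=f_k(x)+\alpha\|x\|^2+\xi_k\quad(k\in[K]),\qquad h_0(x)=t+\alpha\|x\|^2.
\]
These functions are $\Lambda$-Lipschitz, where $\Lambda=2n^2/\alpha$. Let $G$ be a face
of $Q$, of dimension $d$. For a nonempty set $A\subseteq\{0\}\cup[K]$, put
\[
H_A=\max_{k\in A}h_k,\qquad \mu(A)=\min_{x\in G}H_A(x).
\]
Since $H_A-\alpha\|\cdot\|^2$ is convex, the minimizer $z_A$ is unique, and
\begin{equation}\label{eq:sc}
H_A(x)\ge\mu(A)+\alpha\|x-z_A\|^2\qquad\forall x\in G.
\end{equation}
We write $A+k$ for $A\cup\{k\}$ and $A-k$ for $A\setminus\{k\}$.

We use the standard guarantee for the center of gravity method
\cite[Theorem 2.1]{Bubeck}. Suppose a continuous convex function on a $d$-dimensional
convex body takes values in an interval of length $M$. After $s$ first-order calls, the
best queried point has error at most $M(1-1/e)^{s/d}$, whichever subgradients are returned.

Given $\gamma\in(0,\alpha]$, let $\delta=\alpha\gamma^2/\Lambda^2\le\gamma$. To
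\emph{solve} $A$ means to run this method on $H_A$ over $G$, with $M=2\Lambda$, for
enough steps to guarantee error $\delta$. If $d=0$, we just query $G$. This takes
$O(n\log(n/\gamma))$ calls and yields a queried point $y_A$ and the value
$u(A)=H_A(y_A)$. By \eqref{eq:sc}, $\|y_A-z_A\|\le\gamma/\Lambda$. Therefore
\begin{equation}\label{eq:acc}
\mu(A)\le u(A)\le\mu(A)+\delta,\qquad |h_k(y_A)-h_k(z_A)|\le\gamma\quad\text{for all }k.
\end{equation}
Ties are broken by fixed rules, so $y_A$ and $u(A)$ do not depend on $\xi_k$ for
$k\notin A$.

To \emph{probe $G$ at level $t$} means to solve $S+0$ for every $S\subseteq[K]$ with
$|S|\le d$. This gives $\Phi_d$ \emph{probe points} $y_{S+0}$.

\begin{lemma}\label{lem:probe}
\emph{(a)} If $\emptyset\ne B\subseteq A$, then $\mu(B)\le\mu(A)$, and equality implies
$z_B=z_A$. Equality holds for some $B$ with $|B|\le d+1$.

\emph{(b)} If $\emptyset\ne A\subseteq[K]$ and $\mu(A)\le t$, then some probe point $y$
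at level $t$ has $H_A(y)\le t+2\alpha$.
\end{lemma}

\begin{proof}
(a) We have $H_B\le H_A$. If the minima agree, then $z_A$ minimizes $H_B$. The convex sets
$\{x\in G:h_k(x)<\mu(A)\}$, $k\in A$, have no common point. By Helly's theorem, the same
is true of at most $d+1$ of them.

(b) Choose $B\subseteq A+0$ with $|B|\le d+1$ and $\mu(B)=\mu(A+0)$. If $0\notin B$, then
$\mu(A+0)\le\mu(A)\le t\le\mu(\{0\})$, and we may replace $B$ by $\{0\}$. So we may
assume $0\in B$, and then $y_B$ is a probe point. By (a),
\[
H_A(z_B)=H_A(z_{A+0})\le\mu(A+0)\le H_{A+0}(z_A)\le t+\alpha.
\]
Now apply \eqref{eq:acc}.
\end{proof}

\subsection{Upper and lower bounds from a piecewise-linear model}

For the rest of this section, take $\xi_k=0$ and $\gamma=\alpha$. Each call at a point of
$Q$ gives an affine minorant of $f_k$ on $F$. Let $\widehat f_k$ be the maximum of the
minorants obtained so far, and let $\widehat f=\min_k\widehat f_k$. Then $\widehat f\le f$,
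so the model gives lower bounds. After a probe it also gives upper bounds, even though it
need not approximate $f$ uniformly. The proof is a covering argument of
Knaster--Kuratowski--Mazurkiewicz type.

\begin{proposition}\label{prop:cover}
Suppose every face of $Q$ has been probed at level $s+\alpha$. If $\max_Q\widehat f<s$,
then $\max_Qf\le s+3\alpha$.
\end{proposition}

\begin{proof}
The functions $\widehat f_k$ are convex and $(n^2/\alpha)$-Lipschitz. Every answer
received is also a correct value and subgradient for them. Hence Lemma~\ref{lem:probe}(b)
applies with $\widehat f_k$ in place of $f_k$, and with the same probe points.

The relatively open sets $C_k=\{x\in Q:\widehat f_k(x)<s\}$ cover $Q$. Triangulate $Q$ so
finely that $A(\tau)=\{k:\tau\subseteq C_k\}$ is nonempty for every simplex $\tau$. Let
$G(\tau)$ be the smallest face of $Q$ containing $\tau$. Lemma~\ref{lem:probe}(b), applied
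to $A(\tau)$ on $G(\tau)$, gives a probe point $y_\tau\in G(\tau)$ with
\[
f_k(y_\tau)=\widehat f_k(y_\tau)\le s+3\alpha\qquad\forall k\in A(\tau).
\]

Define $\pi:Q\to Q$ by sending the barycenter of each $\tau$ to $y_\tau$ and extending
affinely over the barycentric subdivision. A simplex of this subdivision corresponds to a
chain $\tau_0\subset\dots\subset\tau_j$. Any $k\in A(\tau_j)$ belongs to all the sets
$A(\tau_i)$, so by convexity $f_k\le s+3\alpha$ on the image of that simplex. Thus
$f\le s+3\alpha$ on $\pi(Q)$.

The map $\pi$ is continuous and sends each face of $Q$ into itself. Its restriction to the
boundary is therefore homotopic, within the boundary, to the identity along straight lines.
If $\pi$ missed an interior point, radial projection from that point would make the
boundary sphere contractible. So $\pi(Q)$ contains the interior and, being compact,
equals $Q$.
\end{proof}

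\subsection{The deterministic algorithm}

\begin{algo}\label{alg:det}
For each face $F$ of $X$ with $\dim F<K$, set $Q=Q_F$, $L=0$ and $U=1$. Repeat the
following while $U-L>\alpha$.
\begin{enumerate}
\item Set $s=(L+U)/2$ and probe every face of $Q$ at level $s+\alpha$.
\item Find a maximizer $\widehat x$ of $\widehat f$ over $Q$.
\item If $\widehat f(\widehat x)\ge s$, query $\widehat x$ and set $L=s$. Otherwise set
$U=s$.
\end{enumerate}
Return the queried point with the largest value of $f$.
\end{algo}

Step 2 makes no oracle calls. It is an explicit piecewise-linear problem, of the kind
solved by the GB2 algorithm of \cite{LM}.

\begin{theorem}\label{thm:det}
Algorithm~\ref{alg:det} returns an $\eps$-optimal solution after
$O(n\,N(X,K)\log^2(n/\eps))$ calls.
\end{theorem}

\begin{proof}
After every iteration, some queried point has $f\ge L$, and $\max_Qf\le U+3\alpha$ by
Proposition~\ref{prop:cover}. At the end, some queried point has $f\ge\max_Qf-4\alpha$.
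By Lemma~\ref{lem:red}(b), the output has value at least $f^*-5\alpha$.

For each $F$ there are $\lceil\log_2(1/\alpha)\rceil$ iterations. Each solves
$\Phi_{\dim G}$ subproblems on every face $G$ of $Q_F$, and these faces correspond to the
faces of $F$. A subproblem takes $O(n\log(n/\eps))$ calls.
\end{proof}

\section{A Randomized Pivoting Method with the Optimal Rate}\label{sec:rand}

To reach the optimal rate we can afford only a constant number of probes on each face.
On a face of dimension $d$, the relevant points are the $z_A$ for certain \emph{critical}
sets $A$ of at most $d+1$ indices. There are too many sets of size $d+1$ to solve them all,
so we proceed as follows.
\begin{enumerate}
\item Sample these sets to find a level that, in expectation, at most $K$ critical ones exceed.
\item Probe once at this level.
\item Use linear algebra over $\mathbb F_2$ to detect whether a critical set above the
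level is still missing, and find it by pivoting.
\end{enumerate}

Fix $F$ with $\dim F<K$ and let $Q=Q_F$. In this section the shifts $\xi_k$ are independent
and uniform on $[0,\alpha]$, and
\[
\gamma=\frac{\alpha}{14K^{n+3}},\qquad h=\min_{k\in[K]}h_k.
\]
Note that $f\le h\le f+2\alpha$ on $Q$. As before, $G$ is a face of $Q$ of dimension $d$.
Except in probes, index sets are nonempty subsets of $[K]$. An \emph{$i$-set} is an index
set of size $i$.

\subsection{Critical sets and pivots}

\begin{definition}
Let $D(A)=\{k\in[K]:h_k(z_A)<\mu(A)\}$. The set $A$ is \emph{critical} if
$D(A)=\emptyset$. Otherwise its \emph{pivot} is $p(A)=\min D(A)$, and $A$ is
\emph{closed} if $p(A)\in A$ and \emph{open} if $p(A)\notin A$. The \emph{children} of an
open set $A$ are the sets $A+p(A)-j$ with $j\in A$.
\end{definition}

\begin{example}
The model case, treated in \cite{BE}, is that of squared distances to points in general
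position in the plane. Then $z_A$ is the center of the smallest disk containing the points
of $A$, and $D(A)$ lists the points strictly inside it. The critical triples are the acute
triangles with empty circumcircle. Their circumcenters are the local maxima of the
distance to the nearest point.
\end{example}

A critical set satisfies $h(z_A)=\mu(A)$. By \eqref{eq:acc},
\begin{equation}\label{eq:crit}
h(y_A)\ge\mu(A)-\gamma\ge u(A)-2\gamma\qquad\text{if $A$ is critical.}
\end{equation}

\begin{lemma}\label{lem:rev}
If $h$ attains its maximum over $G$ at a relative interior point $x^*$, then
$h(x^*)=\mu(A)$ for some critical set $A$.
\end{lemma}

\begin{proof}
Let $A=\{k:h_k(x^*)=h(x^*)\}$. Suppose $H_A(x)<h(x^*)$ for some $x\in G$. For small
$\eta>0$, the point $x'=x^*+\eta(x^*-x)$ lies in $G$. For $k\in A$, convexity gives
\[
h_k(x')\ge h_k(x^*)+\eta\big(h_k(x^*)-h_k(x)\big)>h(x^*).
\]
For $k\notin A$, continuity gives $h_k(x')>h(x^*)$. This contradicts maximality. Hence
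$z_A=x^*$, $\mu(A)=h(x^*)$ and $D(A)=\emptyset$.
\end{proof}

For $k\notin A$, neither $z_A$ nor $\mu(A)$ depends on $\xi_k$. So with probability one,
\begin{equation}\label{eq:gen}
h_k(z_A)\ne\mu(A)\qquad\text{for all $A$ and all $k\in[K]\setminus A$.}
\end{equation}
We assume \eqref{eq:gen} from now on, and we let $d\ge1$. Put
$B(A)=\{k\in[K]:h_k(z_A)=\mu(A)\}$.

\begin{lemma}\label{lem:struct}
\emph{(a)} $B(A)\subseteq A$ and $|B(A)|\le d+1$. A nonempty $A'\subseteq A$ has
$\mu(A')=\mu(A)$ if and only if $A'\supseteq B(A)$. Critical sets have size at most $d+1$.

\emph{(b)} Every child of an open set $A$ is either closed with the same value of $\mu$,
or has a strictly smaller value of $\mu$.

\emph{(c)} The closed $(d+1)$-sets are exactly the sets $S+p(S)$, where $S$ is an open
$d$-set.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:probe}(a), two nested sets with the same value of $\mu$ have the same
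minimizer. They therefore have the same sets $B(\cdot)$ and $D(\cdot)$ and the same pivot.

(a) Let $B\subseteq A$ be minimal with $\mu(B)=\mu(A)$. Then $|B|\le d+1$, and
\eqref{eq:gen} gives $B(A)\subseteq B$. If some $k\in B$ had $h_k(z_B)<\mu(B)$, then $z_B$
would be a local, hence global, minimizer of $H_{B-k}$ with the same value. This
contradicts minimality. So every minimal $B$ equals $B(A)$, which proves the first two
assertions. A critical set satisfies $A=B(A)$.

(b) Since $h_{p(A)}(z_A)<\mu(A)$, we have $\mu(A+p(A))=\mu(A)$. By (a), deleting
$j\in B(A)$ lowers this value. Deleting $j\in A\setminus B(A)$ preserves the value and the
pivot, so it leaves a closed set.

(c) If $S$ is open, then $S+p(S)$ has the same value and pivot, so it is closed. If $T$ is
closed, then $T-p(T)$ contains $B(T)$. It has the same value and pivot as $T$, so it is open.
\end{proof}

Consider formal sums of subsets of $[K]$ over $\mathbb F_2$, with the linear boundary map
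$\partial A=\sum_{j\in A}(A-j)$. It satisfies $\partial\partial=0$. Applying this to
$A+p(A)$ gives
\begin{equation}\label{eq:pivot}
\partial A=\sum_{A'\text{ a child of }A}\partial A'\qquad\text{for every open set }A.
\end{equation}
Let $V$ be the span of the boundaries of all $(d+1)$-sets.

\begin{lemma}\label{lem:basis}
\emph{(a)} For every $i$-set $A$, $\partial A$ is a sum of boundaries of closed or
critical $i$-sets $A'$ with $\mu(A')\le\mu(A)$.

\emph{(b)} The boundaries of the closed and the critical $(d+1)$-sets together form a
basis of $V$.
\end{lemma}

\begin{proof}
(a) This is trivial unless $A$ is open. For open sets, use \eqref{eq:pivot},
Lemma~\ref{lem:struct}(b) and induction over the finitely many values of $\mu$.

(b) They span $V$ by (a). Suppose $Z$ is a nonzero sum of closed or critical $(d+1)$-sets
with $\partial Z=0$. Let $Y$ be the sum of the sets $T\cup\{1\}$ over the terms $T$ of $Z$
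with $1\notin T$. Then $\partial Y=Z$. Indeed, $Z+\partial Y$ has zero boundary and all its
terms contain $1$, which forces it to vanish. No $(d+2)$-set is critical. So by (a) we may
replace $Y$ by a sum of closed $(d+2)$-sets, keeping $\partial Y=Z$.

Let $A$ be a term of $Y$ with the largest value of $\mu$, and put $T=A-p(A)$. Then $T$ has
the same value and pivot as $A$, so $T$ is open. Let $A'$ be any term of $Y$ containing $T$.
Then $\mu(T)\le\mu(A')\le\mu(A)=\mu(T)$, and hence $p(A')=p(T)=p(A)$. As $A'$ is closed,
$A'=A$. So $T$ is a term of $\partial Y=Z$. This is impossible, since $T$ is open.
\end{proof}

\subsection{Pivoting with inexact solutions}

Call a set $A$ of size at most $d+1$ \emph{clean} if $|h_k(y_A)-u(A)|\ge7\gamma$ for all
$k\in[K]\setminus A$. This can be checked as soon as $A$ is solved.

\begin{lemma}\label{lem:clean}
\emph{(a)} With probability at least $1-1/K$, all sets of size at most $d+1$ are clean.

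\emph{(b)} If $A$ and all sets of size at most $d$ are clean, then
$D(A)=\{k\in[K]:h_k(y_A)<u(A)-3\gamma\}$.

\emph{(c)} If a child $T'$ of an open $(d+1)$-set $T$ is clean and not closed, then
$u(T')<u(T)$.
\end{lemma}

\begin{proof}
(a) For $k\notin A$, the shift $\xi_k$ is independent of $y_A$ and $u(A)$. So the pair
$(A,k)$ violates the condition with probability at most $14\gamma/\alpha=K^{-n-3}$. There
are at most $K^{d+2}$ pairs.

(b) By \eqref{eq:acc}, every clean set $S$ satisfies
\begin{equation}\label{eq:gap}
|h_k(z_S)-\mu(S)|\ge5\gamma\qquad\forall k\in[K]\setminus S.
\end{equation}
The set $B(A)$ is clean, since it equals $A$ or has size at most $d$. If $k\in D(A)$, then
\eqref{eq:gap} for $B(A)$ gives $h_k(z_A)\le\mu(A)-5\gamma$, so
$h_k(y_A)\le u(A)-4\gamma$. If $k\notin D(A)$, then
$h_k(y_A)\ge\mu(A)-\gamma\ge u(A)-2\gamma$.

(c) Write $T'=T+p(T)-j$. By Lemma~\ref{lem:struct}(b), $\mu(T')<\mu(T)=\mu(T'+j)$. This
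forces $h_j(z_{T'})>\mu(T')$, and then $h_j(z_{T'})\ge\mu(T')+5\gamma$ by \eqref{eq:gap}.
If $\|z_T-z_{T'}\|\le2\gamma/\Lambda$, we get $\mu(T)\ge h_j(z_T)\ge\mu(T')+3\gamma$.
Otherwise \eqref{eq:sc} gives $\mu(T)\ge H_{T'}(z_T)\ge\mu(T')+4\delta$. In both cases
$u(T')\le\mu(T')+\delta<\mu(T)\le u(T)$.
\end{proof}

Pivoting will cost up to $K^2$ subproblems in expectation. This is within our budget for
$d\ge2$. Edges are treated directly.

\begin{lemma}\label{lem:edge}
If $d=1$, a point with $h\ge\max_Gh-\alpha$ can be found with $O(K\log(n/\eps))$ calls.
\end{lemma}

\begin{proof}
Identify $G$ with an interval of length at most $2$. Let $I(x)$ be the set of $k$ for which
the subgradient of $h_k$ obtained at $x$ is nonnegative. Let $\chi(x)=1$ if
$h(x)=h_k(x)$ for some $k\notin I(x)$, and $\chi(x)=0$ otherwise. Give $x$ the label
$2|I(x)|+\chi(x)\in\{0,\dots,2K+1\}$.

Let $a<b$. Subgradients are monotone, so $I(a)\subseteq I(b)$. Suppose both sets equal $I$.
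On $[a,b]$, the function $h_k$ is then nondecreasing for $k\in I$ and nonincreasing for
$k\notin I$, which gives $\chi(a)\le\chi(b)$. Hence the label is nondecreasing in $x$.
If $a$ and $b$ have equal labels, the same monotonicity shows that on $[a,b]$ we have
$h\le h(a)$ when $\chi=1$, and $h\le h(b)$ when $\chi=0$.

Starting from $G$, bisect every interval that is longer than $\alpha/\Lambda$ and whose
endpoints have different labels. At most $2K+1$ intervals are bisected at each depth. On
every final interval, $h$ exceeds the better endpoint value by at most $\alpha$.
\end{proof}

\subsection{The randomized algorithm}

Order the $(d+1)$-sets by increasing $u(T)$, with ties broken lexicographically. Denote
this order by $\prec$.

\begin{algo}\label{alg:rand}
For each face $F$ of $X$ with $\dim F<K$, draw the shifts $\xi_k$ and process every face
$G$ of $Q_F$. If $d=\dim G=0$, query $G$. If $d=1$, use Lemma~\ref{lem:edge}. If $d\ge2$,
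do the following, never solving a set twice.
\begin{enumerate}
\item \emph{Small sets.} Solve all sets of size at most $d$. List the closed $(d+1)$-sets
by Lemma~\ref{lem:struct}(c).
\item \emph{Sampling.} Draw two independent families $\mathcal R_1$ and $\mathcal R_2$.
Each contains every $(d+1)$-set independently with probability $1/K$. Solve their members.
Let $t$ be the largest $u(T)$ over critical $T\in\mathcal R_1$, or $0$ if there is none.
\item \emph{Probing.} Probe $G$ at level $t$. Let $\mathcal C$ be the family of
$(d+1)$-sets $T$ with $H_T(y)\le t+2\alpha$ for some probe point $y$. Let $W_0$ be spanned
by the boundaries of the closed $(d+1)$-sets and of the members of $\mathcal C$. Set $W=W_0$.
\item \emph{Pivoting.} While $W\ne V$:
\begin{enumerate}
\item Let $T$ be the $\prec$-first member of $\mathcal R_2$ with $\partial T\notin W$. If
there is none, take any $(d+1)$-set $T$ with $\partial T\notin W$ and solve it.
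\item While $T$ is not critical, replace $T$ by a child whose boundary is not in $W$, and
solve that child.
\item Replace $W$ by the span of $W$ and $\partial T$.
\end{enumerate}
\end{enumerate}
\emph{Safeguard.} If a solved subset of $[K]$ is not clean, abandon these steps for $G$ and
solve all sets of size at most $d+1$.

\noindent Return the queried point with the largest value of $f$.
\end{algo}

Until the safeguard is triggered, Lemma~\ref{lem:clean}(b) gives the type and the pivot of
every solved set. In Step 4(b), a noncritical $T$ is open, because the boundaries of closed
sets lie in $W$. A suitable child exists by \eqref{eq:pivot}. It is not closed, so $\mu$
strictly decreases. Step 4(c) increases $\dim W$. Thus the algorithm is well defined and
terminates.

\begin{theorem}\label{thm:rand}
With probability one, Algorithm~\ref{alg:rand} returns an $\eps$-optimal solution. The
expected number of calls is $O(n^2N(X,K)\log(nK/\eps))$.
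\end{theorem}

\begin{proof}
\emph{Correctness.} Take $F$ as in Lemma~\ref{lem:red}(b). Let $x^*$ maximize $h$ over
$Q=Q_F$, and let $G$ be the face of $Q$ with $x^*$ in its relative interior. It suffices to
find a queried point $y\in G$ with $h(y)\ge h(x^*)-3\alpha$, since then
\[
f(y)\ge h(y)-2\alpha\ge\max_Qf-5\alpha\ge f^*-\eps.
\]
For $d\le1$ this is immediate. For $d\ge2$, Lemma~\ref{lem:rev} gives a critical set $A$
with $\mu(A)=h(x^*)$. If $A$ is solved, use \eqref{eq:crit}.

Otherwise the safeguard is not triggered, $|A|=d+1$, and Step 4 ends with $W=V$. Suppose
$\mu(A)>t+2\alpha$. Every $T\in\mathcal C$ has $\mu(T)\le t+2\alpha$. By
Lemma~\ref{lem:basis}(a), its boundary is a sum of boundaries of closed or critical sets
other than $A$. The remaining generators of $W$ come from closed sets and from solved
critical sets. So $V$ is spanned by the basis of Lemma~\ref{lem:basis}(b) with $\partial A$
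removed, a contradiction. Hence $\mu(A)\le t+2\alpha$. By \eqref{eq:crit}, or by $h\ge0$
if $t=0$, some queried point has $h\ge t-2\gamma\ge\mu(A)-3\alpha$.

\emph{Number of calls.} Fix $G$ with $d\ge2$. Condition on shifts for which all sets of
size at most $d+1$ are clean. This fixes $\mu$, $u$ and $\prec$. Steps 1 and 3 each solve at
most $\Phi_d$ subproblems. Each sample has expected size
$\frac1K\binom K{d+1}\le\Phi_d$. It remains to treat Step 4.

Let $r$ be the number of critical $(d+1)$-sets with $\mu>t$. List the critical
$(d+1)$-sets by nonincreasing $\mu$. If $r\ge i$, none of the first $i$ lies in
$\mathcal R_1$. Therefore $\mathbb E\,r\le\sum_{i\ge1}(1-1/K)^i\le K$. By
Lemma~\ref{lem:probe}(b), every $(d+1)$-set with $\mu\le t$ lies in $\mathcal C$. So
Lemma~\ref{lem:basis}(b) gives
\[
\dim(V/W_0)\le r.
\]

Now condition also on $\mathcal R_1$, which fixes $W_0$ and $r$. Call a $(d+1)$-set $T$
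\emph{light} if
\[
\partial T\notin W_0+\operatorname{span}\{\partial T':T'\in\mathcal R_2,\ T'\prec T\}.
\]
Every set $T$ visited in Step 4 is light. Indeed, by Lemma~\ref{lem:clean}(c), $T$ equals or
precedes the set chosen in Step 4(a). So every member of $\mathcal R_2$ preceding $T$ has
its boundary in the current $W$, whereas $\partial T\notin W$.

The boundaries of the light members of $\mathcal R_2$ are linearly independent modulo
$W_0$, so there are at most $r$ such members. Whether $T$ is light is independent of
whether $T\in\mathcal R_2$. Hence
\[
\frac1K\,\mathbb E\,\#\{T\text{ light}\}
=\mathbb E\,\#\{T\in\mathcal R_2:\ T\text{ light}\}\le r.
\]
Averaging over $\mathcal R_1$, Step 4 solves at most $K^2\le2\Phi_d$ sets in expectation.

By Lemma~\ref{lem:clean}(a), the remaining shifts have probability at most $1/K$. For them,
at most $2\Phi_d+\binom K{d+1}$ subproblems are solved. Altogether the expected number of
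subproblems on $G$ is at most $7\Phi_d$. Each takes
$O(n\log(n/\gamma))=O(n^2\log(nK/\eps))$ calls. Sum over $F$ and $G$, using
Lemma~\ref{lem:edge} for edges.
\end{proof}

\section{A Matching Lower Bound}\label{sec:low}

Let $K\ge4n$ and $\eps\le(6K)^{-5}$. We place a bisection problem at each site of an
$n$-dimensional grid. Only one of these problems has a positive optimal value, and one call
can advance at most $2^n$ of them. The difficulty is to encode all of them in $K$ convex
functions. To do so we bend the grid slightly, so that the sites on each diagonal slice are
in convex position. One function then serves a whole slice.

\subsection{Generation of hard instances}

Set
\[
m=\Big\lfloor\frac K{4n}\Big\rfloor,\quad \kappa=\frac1{16nm^2},\quad w=\frac\kappa8,\quad
J=\Big\lceil\tfrac15\log_{40}\tfrac1\eps\Big\rceil,\quad r_j=\frac w{10^j},\quad
\beta=\frac{r_J}{4^{J+1}n}.
\]
By John's theorem, we may choose affine coordinates in which $X$ lies between the balls of
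radii $2m\sqrt n$ and $2mn\sqrt n$ about the origin.

For $j\in[m]$ let $\lambda_j(y)=y-\kappa y^2+\kappa(y-j)^2$. This function is affine, with
slope $1-2\kappa j\in(0,1)$. The solution of $\lambda_j(\psi_j)=j$ is
$\psi_j=j+\kappa j^2/(1-2\kappa j)$, and $0\le\psi_j-j\le1/(8n)$.

\paragraph{Grid functions.}
Given $v_1<\dots<v_m$ and a constant $c$, the function $c-\min_j|y-v_j|$ is the minimum of
the $m+1$ convex functions
\[
c+y-v_1,\qquad c+v_m-y,\qquad c+\max\{v_j-y,\ y-v_{j+1}\}\quad(1\le j<m).
\]
We take these as candidate functions for $y=x_1$, with $v_j=j$ and $c=2w$. We also take
them for each $y=x_i$, $i\ge2$, with $v_j=\psi_j$ and $c=\beta$. Their minimum is positive
exactly on the boxes
\[
Z_a=\{x:\ |x_1-a_1|<2w,\ \ |x_i-\psi_{a_i}|<\beta\ \ \forall i\ge2\},\qquad a\in[m]^n.
\]
Since $n\beta\le r_J\le w\le1/128$, every $x\in Z_a$ has $\|x-a\|_1\le1/4$. In particular
$Z_a\subseteq X$.

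\paragraph{Slice functions.}
A \emph{site} is a vector $a\in\mathbb Z\times[m]^{n-1}$. For $\sigma\in\{-1,1\}$ put
\[
s^\sigma(x)=\sigma x_1-\sum_{i\ge2}x_i,\qquad
\ell_a^\sigma(x)=\sigma(x_1-a_1)-\sum_{i\ge2}\big(\lambda_{a_i}(x_i)-a_i\big).
\]
The sites with a given value of $s^\sigma$ form a \emph{$\sigma$-slice}. It has exactly one
site for each choice of $(a_2,\dots,a_n)$. For $a$ and $b$ in the same $\sigma$-slice,
\begin{equation}\label{eq:slice}
\ell_a^\sigma(x)-\ell_b^\sigma(x)=\kappa\sum_{i\ge2}\big[(x_i-b_i)^2-(x_i-a_i)^2\big].
\end{equation}

Give each site independent uniform signs $\omega_{a,1},\dots,\omega_{a,J}$. Let
$\theta_{a,0}=0$ and $\theta_{a,j}=\theta_{a,j-1}+\omega_{a,j}r_{j-1}/2$. The intervals
$[\theta_{a,j}-r_j,\theta_{a,j}+r_j]$ are nested, and the first is $[-w,w]$. Define the
affine \emph{pieces}
\[
P_{a,j}^\sigma=4^{-j}\big(\ell_a^\sigma-\sigma\theta_{a,j}-r_j\big),\qquad0\le j\le J.
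\]
For each $\sigma$ and each $s\in s^\sigma([m]^n)$, we take the candidate function
\[
g_s^\sigma(x)=\max\Big\{0,\ \ s-\tfrac12-s^\sigma(x),\ \
\max_{a:\,s^\sigma(a)=s}\ \max_{0\le j\le J}P_{a,j}^\sigma(x)\Big\}.
\]
There are $n(m+1)+2(n(m-1)+1)\le4nm\le K$ functions in all. Repeat a grid function to
obtain exactly $K$. We call this the \emph{null instance}.

The \emph{instance planted at $a\in[m]^n$} is obtained by adding, for both signs $\sigma$,
the piece
\[
P_{a,J+1}^\sigma=\frac{1}{4^{J+1}n}\big(\ell_a^\sigma-\sigma\theta_{a,J}+r_J\big)
\]
to the maximum that defines $g^\sigma_{s^\sigma(a)}$. By nestedness, for $0\le j\le J$ and
$j\le i\le J+1$ we can write
\begin{equation}\label{eq:form}
P_{a,i}^\sigma=c\,(\ell_a^\sigma-\zeta)\qquad\text{with }0<c\le4^{-i},\quad
|\zeta-\sigma\theta_{a,j}|\le r_j.
\end{equation}

A term of a maximum is \emph{active} at $x$ if it attains the maximum there. The oracle
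returns the gradient of the first active term, in an order fixed in advance.

On $X$ we have $\|x\|_1\le2n^2m$. Also $|s|\le nm$ for every slice used, and
$|\lambda_j(y)|\le|y|+\kappa m^2$. So all candidate functions have absolute value at most
$4n^2m$ on $X$, and the map $v\mapsto\frac12+v/(8n^2m)$ scales them into $[0,1]$. We
continue to use unscaled values, for which the required accuracy is $8n^2m\eps$. This is
less than $\beta$, because
\begin{equation}\label{eq:beta}
\frac\beta{8n^2m}=\frac{40^{-J}}{4096\,n^4m^3}\ge\frac{40^{-J}}{16K^4}
\ge\frac{\eps^{1/5}}{640K^4}>\eps.
\end{equation}

\subsection{Optimal values of the instances}

\begin{lemma}\label{lem:val}
In the null instance, $f\le0$ everywhere. In a planted instance, $f^*\ge\beta$.
\end{lemma}

\begin{proof}
For the null instance it suffices to consider $x\in Z_a$ with $a\in[m]^n$. Choose $\sigma$
with $\sigma(x_1-a_1-\theta_{a,J})\le0$, and let $s=s^\sigma(a)$. For every $j\le J$,
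\[
\ell_a^\sigma(x)\le\sigma\theta_{a,J}+n\beta\le\sigma\theta_{a,J}+r_J
\le\sigma\theta_{a,j}+r_j\le w.
\]
So $P_{a,j}^\sigma(x)\le0$. For any other site $b$ of the slice, \eqref{eq:slice} and
$\|x-a\|_1\le1/4$ give $\ell_b^\sigma(x)\le w-\kappa/2=-3w$. Its pieces are then negative
by \eqref{eq:form}. Finally, $s-\frac12-s^\sigma(x)\le-\frac14$. Hence $g_s^\sigma(x)=0$.

For the instance planted at $a$, take $x=(a_1+\theta_{a,J},\psi_{a_2},\dots,\psi_{a_n})$.
Every grid function is at least $\beta$ at $x$, and $\ell_a^\sigma(x)=\sigma\theta_{a,J}$.
Consider $g_s^\sigma$.
\begin{itemize}
\item If $s=s^\sigma(a)$, the planted piece equals $\beta$ at $x$.
\item If $s>s^\sigma(a)$, then $s-\frac12-s^\sigma(x)\ge\frac14$.
\item If $s<s^\sigma(a)$, let $b$ be the site of that slice with $b_i=a_i$ for $i\ge2$.
Then $\ell_b^\sigma=\ell_a^\sigma+s^\sigma(a)-s$, so $P_{b,0}^\sigma(x)\ge1-2w$.
\end{itemize}
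In every case $g_s^\sigma(x)\ge\beta$.
\end{proof}

\subsection{Information obtained from the oracle}

Consider pairs $(a,\sigma)$ whose slice is used in the instance. Such a pair is
\emph{exposed} at $x$ if $\ell_a^\sigma(x)\ge-w$ and $\ell_b^\sigma(x)\le2w$ for every $b$
in the $\sigma$-slice of $a$, including $b=a$. This condition does not involve the random
signs.

\begin{lemma}\label{lem:info}
The following hold at every $x$, in null and in planted instances.

\emph{(a)} At most $2^n$ pairs are exposed.

\emph{(b)} If $(a,\sigma)$ is not exposed, no piece $P_{a,i}^\sigma$ with $i\ge1$ is active.

\emph{(c)} If $|\ell_a^\sigma(x)-\sigma\theta_{a,j}|>2r_j$ for some $j\le J$, no piece
$P_{a,i}^\sigma$ with $i>j$ is active.
\end{lemma}

\begin{proof}
(a) Let $(a,\sigma)$ be exposed and let $i\ge2$. Compare $a$ with the sites of its slice
that differ from it only in coordinates $1$ and $i$. By \eqref{eq:slice},
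\[
(x_i-a_i)^2-(x_i-j)^2\le3w/\kappa=3/8\qquad\forall j\in[m].
\]
Suppose two values $v$ and $v'\ge v+2$ of $a_i$ both satisfy this. Take $j=v+1$ for the
first and $j=v'-1$ for the second. Adding gives $2(v'-v)-2\le3/4$, which is false. So each
$a_i$ with $i\ge2$ has at most two possible values. Given these and $\sigma$, at most one
integer $a_1$ has $\ell_a^\sigma(x)\in[-w,2w]$.

(b) Suppose such a piece is active. It is then nonnegative, so \eqref{eq:form} with $j=0$
gives $\ell_a^\sigma(x)\ge-w$. Comparing it with $P_{b,0}^\sigma$ gives
$\ell_b^\sigma(x)-w\le(\ell_a^\sigma(x)+w)/4$ for every $b$ in the slice. The case $b=a$
yields $\ell_a^\sigma(x)\le5w/3$, and then $\ell_b^\sigma(x)\le5w/3$ for all $b$. So the
pair is exposed.

(c) Put $\Delta=\ell_a^\sigma(x)-\sigma\theta_{a,j}$ and use \eqref{eq:form}. If
$\Delta<-2r_j$, then $P_{a,i}^\sigma(x)<0$. If $\Delta>2r_j$, then
\[
P_{a,i}^\sigma(x)\le4^{-j-1}(\Delta+r_j)<4^{-j}(\Delta-r_j)=P_{a,j}^\sigma(x).\qedhere
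\]
\end{proof}

\begin{theorem}\label{thm:low}
Let $X$ be any polytope of dimension $n$, let $K\ge4n$, and let $\eps\le(6K)^{-5}$. Suppose
that on every instance with piecewise-linear convex $f_k:X\to[0,1]$, a randomized algorithm
makes at most $\bar q$ expected calls and returns an $\eps$-optimal solution with
probability at least $2/3$. Then
\[
\bar q\ge\frac1{400}\Big(\frac K{16n}\Big)^n\ln\frac1\eps.
\]
\end{theorem}

\begin{proof}
Plant the instance at a uniform $a^*\in[m]^n$, independent of the signs. By
Lemma~\ref{lem:val} and \eqref{eq:beta}, every $\eps$-optimal point has unscaled value
$f>0$. Stop the algorithm after $q=\lfloor3\bar q\rfloor$ calls. By Markov's inequality, it
has queried a point with $f>0$ with probability at least $1/3$. By averaging, we can fix its
internal randomness so that this remains true.

Run the resulting deterministic algorithm on the null instance with the same signs. We
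disclose the signs of each site in order, and write $j_a$ for the number disclosed at $a$.
At a query $x$, do the following for each exposed pair $(a,\sigma)$ in turn. Disclose the
next sign of $a$ for as long as $j_a<J$ and
\[
|\ell_a^\sigma(x)-\sigma\theta_{a,j}|\le2r_j\qquad\text{for all }j\le j_a.
\]
By Lemma~\ref{lem:info}(b) and (c), no piece that depends on an undisclosed sign is then
active at $x$. So the answer, and hence the next query, is determined by the disclosed
signs. The undisclosed signs remain independent and uniform.

Given the earlier signs, the two possible values of $\theta_{a,j}$ are $10r_j$ apart. Each
disclosure therefore ends its loop with conditional probability at least $1/2$. By
Lemma~\ref{lem:info}(a), the expected total number of disclosures is at most $2^{n+1}q$.
So the expected number of sites that finish with $j_a=J$ is at most $2^{n+1}q/J$. The null
run is independent of $a^*$, and thus
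\[
\Pr[\,j_{a^*}=J\text{ at the end}\,]\le\frac{2^{n+1}q}{Jm^n}.
\]

If $j_{a^*}<J$ at the end, Lemma~\ref{lem:info}(b) and (c) show that the planted pieces
are inactive at every queried point. The planted run then coincides with the null run, and
all its queries have $f\le0$. Consequently $1/3\le2^{n+1}q/(Jm^n)$, which gives
$\bar q\ge Jm^n/(18\cdot2^n)$. Finally, $m\ge K/(8n)$ and $J\ge\ln(1/\eps)/19$.
\end{proof}

\section{Concluding Remarks}

For a fixed polytope and high accuracy, each additional digit in \eqref{RM} costs
$\Theta(K^n)$ first-order calls, and no convex maximization oracle is needed. Some relation
between $\eps$ and $K$ is necessary in Theorem~\ref{thm:main}. By Lemma~\ref{lem:red},
querying a fine net of each $Q_F$ solves the problem with a number of calls independent
of $K$. We have not optimized the exponent $5$.

Two questions remain open. For deterministic algorithms, our upper and lower bounds differ
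by a factor $\log(1/\eps)$. Also, our algorithms are designed to save oracle calls, and we
have not studied their practical running time.

\end{document}
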